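# Worst-Case Conditional Value-at-Risk under Hidden Regimes: Minimax Rates for Learning the Scenarios from One Unsegmented Series

Claude

*Autonomous unpublished manuscript*

Worst-case CVaR over mixtures takes its scenario distributions as given. We determine how well they can be learned, for the purpose of portfolio choice, from one series of $N$ independent returns generated by at most $l\ge2$ hidden regimes. Losses are bounded, every spell of a regime lasts at least $L$ dates, and every regime occupies at least a fraction $w<1/l$ of the series. The numbers $l,L,w$ are known. The change points and labels are not, and the regimes need not be parametric or separated. For $n\ge2$ assets, CVaR level $\beta$ and $T=N/L$, the minimax excess worst-case CVaR has order

$$\min\left\{1,\ \frac{T^{-1/(4l-2)}+(n/T)^{1/4}+(n/T)^{1/2}}{\sqrt{(1-\beta)L}}\right\}$$

if $L\ge 2l-1$, and constant order if $L\le 2l-2$. The bounds hold at any fixed failure probability below $1/4$, with constants depending only on that probability, $l$ and $w$. Our estimator never locates a change point. It is statistically optimal but is not claimed to be computationally efficient.

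*Subject classifications:* Finance, portfolio: worst-case CVaR, regime switching. Statistics: nonparametric mixtures, minimax rates.

## 1 Introduction

Rockafellar and Uryasev (2000) showed that conditional value-at-risk (CVaR) can be minimized by convex programming. Zhu and Fukushima (2005) extended this to the worst case over all mixtures of $l$ scenario distributions. In their market example, the scenarios come from inspecting a plot of returns and cutting it into three periods. They close by asking how scenario distributions should be determined, and they regard this as decisive for applications.

Later portfolio models learn parametric mixtures (Zhu, Fan and Li 2014, Kocuk and Cornuéjols 2017) or place ambiguity sets around given components and weights (Shyamalkumar and Wang 2026). We ask what the data can reveal when the regimes are arbitrary and may alternate too quickly for their boundaries to be detected.

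The closest statistical results assume that observations arrive in groups, each known to come from one regime. Groups of size $2l-1$ are necessary and sufficient for identification. Teicher (1963) proved this for binomial mixtures and Vandermeulen and Scott (2019) for arbitrary distributions. Ritchie, Vandermeulen and Scott (2020) gave a consistent estimator. Rabani, Schulman and Swamy (2014), Li et al. (2015) and Fan and Li (2023) obtained sample bounds on finite alphabets that are polynomial for fixed $l$. Wei and Nguyen (2022) studied the effect of group length near a fixed parametric mixture.

Sharp uniform rates are known in parametric models. Heinrich and Kahn (2018) found the exponent $1/(4l-2)$ for one-dimensional mixtures, and Wu and Yang (2020) attained it for Gaussian mixtures by fitting moments. Doss et al. (2023) obtained the rate $T^{-1/(4l-2)}+(n/T)^{1/4}$ for $T$ samples from an $n$-dimensional Gaussian location mixture with bounded centers. Abraham, Gassiat and Naulet (2023) established limits for two-state hidden Markov models.

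This paper determines the minimax rate displayed in the abstract, jointly in sample size, spell length, dimension and CVaR level. We assume bounded losses, independence given the regimes, and known bounds on the number, duration and frequency of the regimes. No grouping of the observations is supplied. The lower bound holds even when groups are supplied, so ignorance of the change points costs only a constant factor. To our knowledge, the joint rate is new even for grouped data.

Unknown change points are handled by an identity. Up to boundary terms, the expected time average of any statistic of a few nearby observations is affine in the gaps between their dates. Extrapolating the gaps to zero removes the effect of the changes. For squared differences, this is known in variance estimation (Müller and Stadtmüller 1999, Hao, Niu and Xiao 2023); we need it for arbitrary statistics. We then reduce the dimension with second moments and fit higher moments in the reduced space. That plan is due to Rabani, Schulman and Swamy (2014) and is also used by Doss et al. (2023). Here both steps must cope with rare tail events and with regimes whose distances range from zero to far above the noise level.

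Section 2 constructs the estimator. Section 3 applies it to portfolio selection and proves the matching lower bound. Section 4 discusses what remains open.

## 2 Estimation of Worst-Case CVaR

Let $f_x(y)=f(x,y)$ be the loss of a decision $x\in\mathcal X$ at an outcome $y\in\mathcal Y$. We make the following assumption, which Section 3 verifies for portfolios of $n$ assets.

**Assumption 1** *The functions $f_x$ are measurable and bounded by one in absolute value. For some $n\ge1$ and every $0<\varepsilon\le1$, they have an $\varepsilon$-net in the supremum norm with at most $(3/\varepsilon)^n$ elements.*

**Definition 1** *A model in $\mathcal M(N,L,l,w)$ consists of at most $l$ distributions $P_i$ on $\mathcal Y$ and labels $i(1),\dots,i(N)$. Every maximal run of equal labels, called a spell, has length at least $L$. Each label $i$ occupies a fraction $w_i\ge w>0$ of the dates. The observations $Y_t\sim P_{i(t)}$ are independent.*

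The labels are otherwise arbitrary. Random labels are covered by conditioning on them. We write $Pg=\int g\,dP$ and, for $0\le\beta<1$ and $N\ge L$, put

$$\tau=1-\beta,\qquad T=N/L,\qquad q=2l-1,$$

$$r=\min\left\{1,\ \frac{T^{-1/(2q)}+(n/T)^{1/4}+(n/T)^{1/2}}{\sqrt{\tau L}}\right\}.\tag{1}$$

Let $W(x)$ be the supremum of $\mathrm{CVaR}_\beta(f_x)$ over all mixtures of the $P_i$. We use Theorem 1 and Remark 1 of Zhu and Fukushima (2005) in the following form. Boundedness of the loss permits the restriction on $\alpha$.

**Lemma 1** *With $g_{x,\alpha}=[f_x-\alpha]^+$,*

$$W(x)=\min_{\alpha\in[-1,1]}\Big\{\alpha+\tau^{-1}\max_iP_ig_{x,\alpha}\Big\}.$$

Fix a failure probability $\delta\in(0,1)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $l,w,\delta$. Vectors and tensors carry the Euclidean norm. All choices below can be made measurably.

### 2.1 Unknown Change Points

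In Sections 2.1–2.3 we assume $l\ge2$, $L\ge q$ and $T\ge T_0$, where $T_0(l,w,\delta)$ is sufficiently large.

Cut the dates into $K=\lceil\sqrt T\rceil$ consecutive stretches whose lengths differ by at most one. Assign the stretches independently and uniformly to four *folds*. For a given fold, let $I$ consist of its dates $t$ for which $t+L$ lies in the same stretch, and put

$$\omega_i=N^{-1}\#\{t\in I:i(t)=i\}.$$

The mean of $\omega_i$ is at least $(w_i-KL/N)/4$, and its variance is at most $4/K$. By Chebyshev's inequality, with probability at least $1-\delta/4$,

$$\omega_i\ge w_i/8\quad\text{for every regime and every fold.}\tag{2}$$

We condition on an assignment satisfying (2). Different folds then contain independent data.

Let $k\in\{1,2\}^{m-1}$ be a vector of gaps with sum at most $L$. The *window* at $t\in I$ is the $m$-tuple

$$Y_t^k=(Y_t,Y_{t+k_1},Y_{t+k_1+k_2},\dots).$$

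It crosses at most one change point. Its distribution therefore has the form $P_i^{\otimes j}\otimes P_{i'}^{\otimes(m-j)}$ with $0\le j\le m$, which we call a *one-change law*.

For a function $\Phi$ of $m$ observations, put $A_k\Phi=N^{-1}\sum_{t\in I}\Phi(Y_t^k)$. Call $m$ *admissible* if $m\le q$ or $2(m-1)\le L$. For admissible $m$, define

$$\widehat E\Phi=\begin{cases}mA_{\mathbf 1}\Phi-\sum_{j=1}^{m-1}A_{\mathbf 1+e_j}\Phi,&m\le q,\\ 2A_{\mathbf 1}\Phi-A_{\mathbf 2}\Phi,&m>q,\end{cases}\qquad\quad \overline E\Phi=\sum_i\omega_iP_i^{\otimes m}\Phi.$$

Here $\mathbf 1,\mathbf 2$ are constant vectors and $e_j$ is a unit vector.

**Lemma 2** *Let $m$ be admissible. Let $\Phi$ be bounded, with values in a Euclidean space, and suppose that $Q|\Phi|^2\le V^2$ for every one-change law $Q$. Then*

$$\mathbb E|\widehat E\Phi-\overline E\Phi|^2\le CV^2m/N.\tag{3}$$

*If $\Phi$ is real, $|\Phi|\le B$ and $d\ge1$, then with probability at least $1-e^{-d}$,*

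$$|\widehat E\Phi-\overline E\Phi|\le C\big(V\sqrt{md/N}+Bmd/N\big).\tag{4}$$

*The bound in (4) also holds for $|N^{-1}\sum_{t\in I}(\xi_t-\mathbb E\xi_t)|$ whenever $\xi_t$ is a function of $Y_t^k$ with $|\xi_t|\le B$ and $\mathbb E\xi_t^2\le V^2$. The constants depend only on $l$.*

**Proof.** We have $\overline E\Phi=N^{-1}\sum_{t\in I}P_{i(t)}^{\otimes m}\Phi$. Thus only windows crossing a change contribute to $\mathbb EA_k\Phi-\overline E\Phi$.

Call a change between dates $s$ and $s+1$ *interior* if $s-2m+1,\dots,s$ all belong to $I$. An interior change from $i$ to $i'$ falls in the $j$-th gap of exactly $k_j$ windows. Each of them contributes

$$N^{-1}\big(P_i^{\otimes j}\otimes P_{i'}^{\otimes(m-j)}-P_i^{\otimes m}\big)\Phi,$$

which does not depend on $k$. A window crossing any other change starts within $2m$ dates of an end of one of the at most $K$ intervals forming $I$. Hence

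$$\mathbb EA_k\Phi=\overline E\Phi+\sum_jk_jD_j+O(VKm/N),$$

with $D_j$ independent of $k$. Both definitions of $\widehat E$ cancel the linear term and retain $\overline E\Phi$. Since $K^2\le4N/L$ and $m\le L$, the remaining bias is at most $CV\sqrt{m/N}$.

Each window shares dates with fewer than $4m$ others. The variance of $A_k\Phi$ is therefore at most $4mV^2/N$, which proves (3).

For the exponential bound we use the coloring argument of Janson (2004). Partition the windows into $4m$ classes, each consisting of disjoint windows. Hölder's inequality across classes and independence within them give

$$\mathbb E\exp\Big(\lambda\sum_{t\in I}(\xi_t-\mathbb E\xi_t)\Big)\le\exp(4mN\lambda^2V^2)\qquad\text{for }|\lambda|\le(8mB)^{-1}.$$

Chernoff's bound proves the last assertion. Applying it to each average in $\widehat E$ and adding the bias proves (4). □

### 2.2 Reduction to $l$ Test Functions

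The vectors $(P_iu)_i$ lie in a space of dimension at most $l$, however many functions $u$ are considered. The next result finds an approximate spanning set from the data.

**Proposition 1** *Let $U$ be a nonempty finite set of bounded functions with $P_iu^2\le v$ for all $i$ and $u\in U$. Let $d\ge\log|U|+\log(eT)$. From one fold one can choose $u_1,\dots,u_l\in U$ and coefficients $\gamma(u)\in[-1,1]^l$ such that, with probability at least $1-e^{-d}$,*

$$\max_{u\in U}\max_i\Big|P_i\Big(u-\sum_{k=1}^l\gamma_k(u)u_k\Big)\Big|\le C\sqrt{\frac vL}\left[\Big(\frac dT\Big)^{1/4}+\Big(\frac dT\Big)^{1/2}\right].\tag{5}$$

**Proof.** Let $\kappa\ge1$ be a constant chosen below. We may assume $d\ge\log\kappa$, since enlarging $d$ in this way affects only $C$. Put

$$b=\min\{\lceil L/8\rceil,\lfloor N/(\kappa^4d)\rfloor\}.$$

If $b=0$, take $\gamma=0$. Then (5) follows from $|P_iu|\le\sqrt v\le\kappa^2\sqrt{vd/N}$.

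Otherwise $m=2b$ is admissible. Rescale the functions so that $v/b=1$, and put $\Lambda=(N/(bd))^{1/4}$. Then

$$\kappa\le\Lambda,\qquad \Lambda^4\le\max\{8T,2\kappa^4\}\le8e^{4d}.$$

Let $\psi$ be the projection of $\mathbb R$ onto $[-\Lambda,\Lambda]$. For a function $h$, let $Z(h)$ and $Z'(h)$ be its averages over the two halves of a window. Define

$$\Phi_h=\psi(Z(h))\,\psi(Z'(h)),\qquad \mu(h)=\max_i|P_ih|.$$

Let $\mathcal H$ consist of all combinations $h=\sum_{k=0}^lc_kh_k$ with $h_k\in U$, $|c_k|\le1$ and $\mu(h)\le1$.

For $h\in\mathcal H$ and any one-change law, $Z(h)$ and $Z'(h)$ are independent, with second moments at most $V=1+(l+1)^2$. Let $a_i(h)$ be the mean of $\psi(Z(h))$ in regime $i$. Since $|z-\psi(z)|\le z^2/\Lambda$,

$$\overline E\Phi_h=\sum_i\omega_ia_i(h)^2,\qquad |a_i(h)-P_ih|\le V/\Lambda.\tag{6}$$

We claim that, with probability at least $1-e^{-d}$,

$$\sup_{h\in\mathcal H}|\widehat E\Phi_h-\overline E\Phi_h|\le C_1\Lambda^{-2},\tag{7}$$

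where $C_1$ depends only on $l$.

For one $h$, this follows from (4), because $|\Phi_h|\le\Lambda^2$, its second moment is at most $V^2$, and $bd/N=\Lambda^{-4}$. To obtain uniformity, fix $h_0,\dots,h_l$. The permitted coefficients form the unit ball of the norm $\max\{\|c\|_\infty,\mu(\sum c_kh_k)\}$. This ball has a $\Lambda^{-3}$-net with at most $(3\Lambda^3)^{l+1}$ points. Moving to the nearest net point changes $\Phi_h$ on the window at $t$ by at most

$$\xi_t=\min\Big\{2\Lambda^2,\ \Lambda^{-2}\Big(2+\sum_k|Z(h_k)-\mathbb EZ(h_k)|+\sum_k|Z'(h_k)-\mathbb EZ'(h_k)|\Big)\Big\}.$$

This variable does not depend on the coefficients. Under every one-change law, its mean is $O(\Lambda^{-2})$ and its second moment is $O(1)$. Thus the move changes $\overline E\Phi_h$ by $O(\Lambda^{-2})$, and the last assertion of Lemma 2 gives the same bound for $\widehat E\Phi_h$. There are $e^{O(d)}$ tuples and net points in total. Applying Lemma 2 with a large enough multiple of $d$ proves (7). All these implied constants depend only on $l$.

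Write $h_u=u-\sum_k\gamma_k(u)u_k$. Choose the $u_k$ and $\gamma$ to minimize

$$\max_{u\in U}\ \max_{0\le\lambda\le1}\widehat E\Phi_{\lambda h_u}.\tag{8}$$

There is a choice with $\mu(h_u)=0$ for all $u$. Indeed, among the vectors $(P_iu)_i$, take a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$; this is the barycentric spanner of Awerbuch and Kleinberg (2008). By (6) and (7), the minimum of (8) is therefore at most $(V^2+C_1)\Lambda^{-2}$.

Suppose that the minimizer has $\mu(h_u)>\kappa/\Lambda$ for some $u$. Choose $\lambda$ with $\mu(\lambda h_u)=\kappa/\Lambda\le1$. Then $\lambda h_u\in\mathcal H$, and for $\kappa\ge V$, (2), (6) and (7) give

$$\widehat E\Phi_{\lambda h_u}\ge\big[w(\kappa-V)^2/8-C_1\big]\Lambda^{-2}.$$

This is a contradiction when $\kappa$ is large enough.

In the original units, the error is thus at most $\kappa\sqrt v\,(d/(bN))^{1/4}$. Since $b\ge\min\{L/8,N/(2\kappa^4d)\}$, we obtain (5). □

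### 2.3 Recovery of the Regime Means

The next lemma is a local form of the moment comparison of Wu and Yang (2020). Only one atom is required to be bounded.

**Lemma 3** *Let $\nu,\nu'$ be nonnegative measures on a Euclidean space, each supported on at most $l$ points. Suppose that $|z|\le\rho$ and that $\nu'$ has no atom at distance less than $\Delta$ from $z$, where $0<\Delta\le1$. Then*

$$\max_{0\le j\le q}\Big|\int\theta^{\otimes j}\,d(\nu-\nu')\Big|\ge c(l,\rho)\,\nu(\{z\})\,\Delta^q.$$

**Proof.** If $\nu'=0$, take $j=0$. Otherwise consider the vectors $z'-z$, where $z'$ ranges over the atoms of $\nu'$. Their span has dimension at most $l$. With positive probability, a random unit vector $e$ in that span satisfies $|\langle e,z'-z\rangle|\ge c(l)\Delta$ for every $z'$. Projection onto $e$ does not increase the moment differences, so it suffices to treat the real line.

Let $z_1,\dots,z_s$, $s\le2l$, be the distinct atoms of $\nu+\nu'$, and let $\Pi(t)=\prod_k(t-z_k)$. Choose a radius in $[\Delta/4,\Delta/2]$ that differs from every $|z_k-z|$ by at least $\Delta/(20l)$. Let $\Gamma$ be the complex circle with that radius and center $z$. The polynomial

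$$p(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Pi(\zeta)-\Pi(t)}{(\zeta-t)\Pi(\zeta)}\,d\zeta$$

has degree at most $q$. It equals one at the atoms inside $\Gamma$ and zero at the others. Hence $\int p\,d(\nu-\nu')\ge\nu(\{z\})$.

With constants depending on $l$ and $\rho$, we have $|\zeta-z_k|\ge c\Delta(1+|z_k|)$ on $\Gamma$, and the coefficients in $t$ of $(\Pi(\zeta)-\Pi(t))/(\zeta-t)$ are bounded by $C\prod_k(1+|z_k|)$. The coefficients of $p$ are therefore bounded by $C\Delta^{1-s}\le C\Delta^{-q}$. The claim follows. □

**Proposition 2** *Let $\phi$ be a bounded function with values in a Euclidean space of any dimension, with $P_i|\phi|^2\le v$ for every $i$. From two folds one can construct at most $l$ points whose Hausdorff distance from the set of means $\theta_i=P_i\phi$ is at most*

$$C\sqrt{v/L}\;T^{-1/(2q)}$$

*with probability at least $1-\delta/4$.*

**Proof.** Suppose first that $L\ge6q$. Put $b=\lfloor L/(6q)\rfloor$ and rescale so that $v/b=1$. An average $Z$ of $\phi$ over any $b$ dates then satisfies $\mathbb E|Z-\mathbb EZ|^2\le1$.

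*Anchors.* In the first fold, draw a constant number of dates uniformly from $I$. For each, call the average of $\phi$ over the $b$ dates starting there an *anchor*. Regime $i$ has at most $w_iN/L$ spells. A draw therefore lies entirely in regime $i$ with probability at least

$$\omega_i-bw_i/L\ge w_i(1/8-1/18)\ge w/15.$$

By Chebyshev's inequality, we can fix the number of draws and a constant $\rho\ge2$ so that, with probability at least $1-\delta/8$, every $\theta_i$ is within $\rho$ of an anchor. Condition on such anchors.

*Local moments.* In the second fold, use windows of the admissible size $m=3qb$. Divide each into $3q$ consecutive groups of size $b$, with averages $Z_1,\dots,Z_{3q}$. For an anchor $a$, let $J_a$ be the indicator that the first $q$ and last $q$ averages are all within $2\rho$ of $a$. Define

$$\Phi_{a,j}=J_a\bigotimes_{k=1}^j(Z_{q+k}-a),\qquad 0\le j\le q.$$

Let $p_{ia}$ be the probability that a group average in regime $i$ is within $2\rho$ of $a$. Chebyshev's inequality gives $p_{ia}\le C/(1+|\theta_i-a|^2)$, and it gives $p_{ia}\ge3/4$ when $|\theta_i-a|\le\rho$. By independence,

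$$\overline E\Phi_{a,j}=\sum_i\omega_{ia}(\theta_i-a)^{\otimes j},\qquad \omega_{ia}=\omega_ip_{ia}^{2q}.$$

Consider any one-change law. Among the regimes occurring in the middle third of the window, let $i$ maximize $|\theta_i-a|$. Since there is at most one change, this regime fills the first third or the last third. Consequently,

$$\mathbb E|\Phi_{a,j}|^2\le p_{ia}^q(1+|\theta_i-a|^2)^j\le C.$$

This bound holds however far apart the regimes are.

By (3), with probability at least $1-\delta/8$, the true points and weights satisfy the following conditions, with $c_0=(w/8)(3/4)^{2q}$ and $\eta=CT^{-1/2}$:

(i) Each $\theta_i$ has an anchor $a$ with $|\theta_i-a|\le\rho$ and $\omega_{ia}\ge c_0$.

(ii) For every anchor $a$ and $0\le j\le q$, $\big|\sum_i\omega_{ia}(\theta_i-a)^{\otimes j}-\widehat E\Phi_{a,j}\big|\le\eta$.

If $q\le L<6q$, take instead $b=1$, $m=q$, $\rho=2$ and the single anchor $a=0$. After rescaling to $v=1$, all $|\theta_i|\le1$. The functions $\Phi_{0,j}=\phi(y_1)\otimes\dots\otimes\phi(y_j)$ have second moments at most one. Thus (i) and (ii) again hold, with $\omega_{i0}=\omega_i$.

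*Fitting.* Choose any nonempty configuration of at most $l$ points and nonnegative weights satisfying (i) and (ii). Suppose that a point of the true or the fitted configuration has distance at least $\Delta\in(0,1]$ from all points of the other. Center both configurations at the anchor given for that point by (i), and use their weights for that anchor. Lemma 3 yields $cc_0\Delta^q\le2\eta$. For $T\ge T_0$, this excludes $\Delta=1$ and bounds the Hausdorff distance by $CT^{-1/(2q)}$. Undoing the scaling completes the proof, since $b\ge L/(12q)$. □

### 2.4 Scenario Distributions

**Theorem 1** *Let Assumption 1 hold, and let $l\ge2$ and $L\ge2l-1$. There is a randomized estimator, depending on $f,l,w,L,\beta,\delta$, that returns at most $l$ finitely supported distributions with the following property. Let $\widehat W$ be the worst-case CVaR over their mixtures. For every model in $\mathcal M(N,L,l,w)$, with probability at least $1-\delta$,*

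$$\sup_{x\in\mathcal X}|\widehat W(x)-W(x)|\le C(l,w,\delta)\,r.$$

**Proof.** The last term in (1) equals $\sqrt{n/(N\tau)}$. We may therefore assume that $N\tau/n$ exceeds a large constant, since otherwise the assertion is trivial. If $T<T_0$, replace $L$ by the smaller number $\lfloor N/T_0\rfloor$. This is still at least $q$, and it increases $r$ by at most a constant factor. We may thus assume $T\ge T_0$ and condition on (2).

*Step 1: Approximation from below.* We use a chaining decomposition. Let $J=\lceil\log_2N\rceil$ and $\varepsilon_j=2^{-j}$ for $0\le j\le J$. Given $x$ and $\alpha\in[-1,1]$, choose $f_{x,j}$ from a fixed $\varepsilon_j$-net, within $\varepsilon_j$ of $f_x$. Let $\alpha_j$ be the least multiple of $\varepsilon_j$ that is at least $\alpha+\varepsilon_j$. Put

$$g=g_{x,\alpha},\qquad g_j=[f_{x,j}-\alpha_j]^+,\qquad g_{-1}=0.$$

Then $0\le g_j\le g$ and $g-g_j\le3\varepsilon_j$. The *links* $u^j=g_j-g_{j-1}$ therefore satisfy

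$$|u^j|\le\min\{g,6\varepsilon_j\},\qquad\Big|g-\sum_{j=0}^Ju^j\Big|\le3/N.\tag{9}$$

As $(x,\alpha)$ varies, there are at most $e^{Cn(j+1)}$ links at level $j$.

If $\alpha$ attains the minimum in Lemma 1, then $P_ig\le2\tau$ for every $i$, because $W(x)\le1$. Its links consequently satisfy $P_i(u^j)^2\le12\varepsilon_j\tau$.

*Step 2: Screening.* Using the first fold, retain a link $u$ of level $j$ if

$$N^{-1}\sum_{t\in I}u(Y_t)^2\le24\varepsilon_j\tau.$$

Apply the multiplicative Chernoff bound to $u^2/(36\varepsilon_j^2)\in[0,1]$. A link with $\sum_i\omega_iP_iu^2\le12\varepsilon_j\tau$ is rejected with probability at most $e^{-cN\tau2^j}$. A link for which this sum exceeds $48\varepsilon_j\tau$ is retained with at most the same probability.

Since $N\tau/n$ is large, with probability at least $1-\delta/4$ neither error occurs for any link. Every retained link of level $j$ then satisfies

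$$\max_iP_iu^2\le v_j:=384\varepsilon_j\tau/w.$$

Call $(x,\alpha)$ *retained* if all its links are retained. For every $x$, the pair with a minimizing $\alpha$ is retained.

*Step 3: Dimension reduction.* On the second fold, apply Proposition 1 to the retained links of each level, with

$$d_j=C(j+1)\big(n+\log(eT)\big).$$

Choose $C$ large enough for that proposition to apply and for $\sum_je^{-d_j}\le\delta/4$. Denote the selected functions by $u_{j,k}$ and the coefficient maps by $\gamma_{j,k}$. Define

$$\phi=(2^{j/4}u_{j,k})_{j,k},\qquad \sigma(x,\alpha)=\big(2^{-j/4}\gamma_{j,k}(u^j)\big)_{j,k}.$$

Summing geometric series gives $P_i|\phi|^2\le C\tau$ and $|\sigma(x,\alpha)|\le C$.

The errors in (5) are summable over $j$, because $\sqrt{v_j}$ decreases geometrically. The terms involving $\log(eT)$ satisfy

$$\Big(\frac{\log(eT)}T\Big)^{1/4}+\Big(\frac{\log(eT)}T\Big)^{1/2}\le CT^{-1/6}\le CT^{-1/(2q)}.$$

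Write $r_0$ for the second entry of the minimum in (1). Since $N\tau\ge1$, we have $1/N\le\tau r_0$. Together with (9), these estimates give, for every retained pair and every $i$,

$$|P_ig_{x,\alpha}-\langle\sigma(x,\alpha),P_i\phi\rangle|\le C\tau r_0.\tag{10}$$

*Step 4: Fitting.* Apply Proposition 2 to $\phi$ on the last two folds, obtaining points $\widehat\theta_i$. Set

$$\widetilde W(x)=\inf_{\alpha:\,(x,\alpha)\text{ retained}}\Big\{\alpha+\tau^{-1}\max_i\langle\sigma(x,\alpha),\widehat\theta_i\rangle\Big\}.$$

By (10) and Proposition 2, the expression in braces differs from that in Lemma 1 by at most $Cr_0$. Since a minimizing $\alpha$ is retained, $\|\widetilde W-W\|_\infty\le Cr_0$. The total failure probability is at most $\delta$. If any step is undefined, the estimator returns an arbitrary point mass.

Finally, the functions $g_{x,\alpha}$ form a totally bounded class. By Carathéodory's theorem, a finitely supported distribution can reproduce any finite list of their means. We can therefore fix in advance a finite list of $l$-tuples of finitely supported distributions whose worst-case CVaR functions approximate every possible $W$ within $r_0$. Return the tuple whose function is closest to $\widetilde W$. Its error is at most $Cr_0$, and also at most 2. □

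## 3 Robust Portfolio Management under Hidden Regimes

Let $\mathcal X\subset\mathbb R^n$ be a compact set of portfolios and let $f(x,y)=-x^Ty$. Choose units so that $|x^Ty|\le1$ on $\mathcal X\times\mathcal Y$. The losses lie in the unit ball of a normed space of dimension at most $n$, so Assumption 1 follows from the usual volume bound. The *regret* of a portfolio $x$ is $W(x)-\min_{\mathcal X}W$.

**Corollary 1** *For $l\ge2$ and $L\ge2l-1$, any minimizer of $\widehat W$ has regret at most $Cr$ with probability at least $1-\delta$, uniformly over $\mathcal M(N,L,l,w)$.*

This follows by applying Theorem 1 at the estimated and true minimizers. For polyhedral $\mathcal X$, the final minimization is the linear program of Zhu and Fukushima with the estimated scenarios.

### 3.1 Lower Bounds

Consider a credit market with $n=2k$ assets, of which at most one defaults on each date:

$$\mathcal X=\Big\{x\in[0,1]^n:\sum_ax_a=k\Big\},\qquad\mathcal Y=\{0,-e_1,\dots,-e_n\}.\tag{11}$$

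For odd $n\ge3$, add an asset whose position is fixed at zero.

**Theorem 2** *Let $l\ge2$ and $0<w<1/l$. In the market (11), for every possibly randomized rule $\widehat x$, there is a model in $\mathcal M(N,L,l,w)$ under which, with probability at least $1/4$, the regret is at least*

$$c\,r\quad\text{if }L\ge2l-1,\qquad\qquad c\quad\text{if }L\le2l-2.$$

*Here $c>0$ depends only on $l$ and $w$. This remains true if changes are known to occur only at multiples of $L$.*

**Proof.** Put $p=\tau/(4n)$. In every regime below, asset $a$ defaults with a probability $\pi_a\in[p/2,3p/2]$. Under any mixture, the loss is then nonnegative, and it is positive with probability less than $\tau$. Hence

$$W(x)=\tau^{-1}\max_i\sum_a\pi_a^ix_a.\tag{12}$$

Write $x(B)=\sum_{a\in B}x_a$. We give one construction for each term of (1).

*(a) One regime.* Pair the assets, and let $B$ contain one uniformly chosen member of each pair, independently across pairs. Set $\pi_a=p(1+\Delta\mathbf 1_{a\in B})$, with $\Delta\le1/2$. By (12), the regret is

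$$\frac\Delta8\cdot\frac{x(B)}k.\tag{13}$$

We use Assouad's argument (see Tsybakov 2009). Suppose that exchanging the chosen member of any one pair changes the law of the data by at most $0.1$ in total variation. Each pair then contributes at least $-0.1$ to $\mathbb E[\widehat x(B)-\widehat x(B^c)]$. Since $\widehat x(B)+\widehat x(B^c)=k$, we get $\mathbb E\widehat x(B)/k\ge0.45$. As $\widehat x(B)\le k$,

$$\Pr\{\widehat x(B)/k\ge0.1\}\ge0.38.\tag{14}$$

One exchange gives a chi-square divergence of at most $2p\Delta^2$ per date. By Pinsker's inequality, (14) applies with

$$\Delta=c\min\{1,\sqrt{n/(N\tau)}\}.$$

This gives the last term of (1). It also proves the whole theorem when $T$ is bounded by a constant, so we may now assume that $T$ is large.

For the other constructions, divide the dates into $\lfloor T\rfloor$ blocks. All have length $L$ except the last, whose length lies in $[L,2L)$. We draw one label per block independently, giving every regime a fixed probability greater than $w$. For large $T$, the labels satisfy Definition 1 with probability at least $0.95$. An error probability of at least $0.3$ under this prior therefore implies one of at least $1/4$ in some permitted model.

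*(b) Two regimes.* We may assume $T\ge n$, since otherwise the last term of (1) dominates the middle term. Draw $B$ as before, and use two equally likely regimes $P_{B,s}$, $s=\pm1$, with

$$\pi_a=p(1+s\Delta\mathbf 1_{a\in B}),\qquad \Delta=c\min\{1,(\tau L)^{-1/2}(n/T)^{1/4}\}.$$

The regret is again (13), and $L\tau\Delta^2\le c^2$. A block of length $m<2L$ has law

$$Q_B=\tfrac12\big(P_{B,+}^{\otimes m}+P_{B,-}^{\otimes m}\big).$$

Let $P_0$ be the law with all $\pi_a=p$, and write $P_{B,s}=(1+sh_B)P_0$. The function $h_B$ equals $\Delta$ at defaults in $B$, zero at other defaults, and $-kp\Delta/(1-np)$ at zero. Define a measure $R$ by

$$R(-e_a)=p\sqrt{1-\Delta^2},\qquad R(0)=P_0(0)\sqrt{1-h_B(0)^2}.$$

It does not depend on $B$, and $R\le\sqrt{P_{B,+}P_{B,-}}$. The arithmetic–geometric mean inequality gives $Q_B\ge R^{\otimes m}$.

We have $P_0h_B=0$, and the nonnegative functions $h_B^2$ and $P_0/R-1$ have $P_0$-means of order at most $\tau\Delta^2$. Hence

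$$K_{ss'}:=\sum_y\frac{P_{B,s}(y)P_{B,s'}(y)}{R(y)}=1+O(\tau\Delta^2),$$

and $K_{ss'}$ does not depend on $B$. If $B'$ differs from $B$ in one pair, replacing the second factor by $P_{B',s'}$ changes the sum to $K_{ss'}-ss'\eta$, where $\eta=p\Delta^2/\sqrt{1-\Delta^2}$. Therefore

$$\sum\big(\sqrt{Q_B}-\sqrt{Q_{B'}}\big)^2\le\sum\frac{(Q_B-Q_{B'})^2}{R^{\otimes m}}=\frac12\sum_{s,s'}\big[K_{ss'}^m-(K_{ss'}-ss'\eta)^m\big].$$

By the mean value theorem, each bracket equals $ss'm\eta(1+O(L\tau\Delta^2))$. The leading terms cancel, leaving $O((L\tau\Delta^2)^2/n)$.

Squared Hellinger distance is subadditive over independent blocks. For the entire series it is thus $O(c^4)$. For small $c$, the total variation distance is at most $0.1$, and (14) gives the middle term of (1).

*(c) $l$ regimes.* We use moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020). Let $\nu$ be uniform on $l$ distinct points of $(-1,1)$, one of which is zero. The map from atoms and weights to moments of orders $0,\dots,q$ has a nonsingular Jacobian at $\nu$, since it is a confluent Vandermonde matrix up to column scaling.

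A small change in the last moment therefore produces a probability measure $\nu'\ne\nu$ with $l$ atoms in $(-1,1)$, weights greater than $w$, and the same moments through order $q-1$. The largest atoms of $\nu$ and $\nu'$ differ. Otherwise $\nu-\nu'$ would have at most $q$ atoms and annihilate all polynomials of degree below $q$, forcing $\nu=\nu'$. Let $z_*$ be the midpoint of the two largest atoms.

Fix $B$ with $|B|=k$. In regime $P_z$, let $\pi_a=p(1+\Delta z)$ on $B$ and $\pi_a=p(1+\Delta z_*)$ elsewhere. Draw the block labels from either $\nu$ or $\nu'$. If $z_{\max}$ is the largest atom of the measure used, then

$$W(x)=\text{constant}+\frac\Delta8(z_{\max}-z_*)\frac{x(B)}k.$$

The coefficient has opposite signs in the two cases. The regret is thus at least a constant multiple of $\Delta$ in one case when $\widehat x(B)\ge k/2$, and in the other when $\widehat x(B)<k/2$.

Now let $P_0$ denote the regime $z=0$. We can write $P_z=(1+zh)P_0$, with $P_0h=0$ and $P_0h^2\le\tau\Delta^2$. The laws $Q,Q'$ of a block of length $m$ satisfy $Q\ge l^{-1}P_0^{\otimes m}$. Expanding the products gives

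$$\chi^2(Q'\|Q)\le l\sum_{j=0}^m\binom mj(P_0h^2)^j\Big(\int z^j\,d(\nu-\nu')\Big)^2\le4l\sum_{j=q}^m\binom mj(\tau\Delta^2)^j.$$

This is zero if $m<q$. It is at most $C(L\tau\Delta^2)^q$ if $m<2L$ and $L\tau\Delta^2\le1$.

If $L\ge q$, take $\Delta=c\min\{1,(\tau L)^{-1/2}T^{-1/(2q)}\}$. If $L<q$, only the last block can contribute, and we take $\Delta=c$. In either case, for small $c$, the laws of the entire series are within $0.1$ in total variation. One of the two errors therefore has probability at least $0.45$.

Taking the largest of the three bounds proves the theorem. □

**Remark 1** For $L\ge2l-1$ and a small target regret $\varepsilon$, put $s=1/(\tau L\varepsilon^2)$. Subject to $N\ge L$, the sample size that is sufficient, and necessary in the worst case, has order

$$\frac{n+ns+s^{2l-2}}{\tau\varepsilon^2}.$$

When $s\le1$, hidden regimes cost only a constant factor over the requirement for a single regime. For shorter spells, the high power of $s$ is added to the terms involving $n$ and does not multiply them.

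### 3.2 Examples

**One scenario per period.** Using each spell's empirical distribution as a scenario can fail even with the correct change points. Take two assets with $x\ge0$ and $x_1+x_2=1$. The first loses $3/4$ surely. The second loses one with probability $\tau/2$ and zero otherwise. Let two regimes with this same law alternate every $L\ge3$ dates. Then $W(x)=3x_1/4+x_2/2$.

For fixed $L$, with probability tending to one as $N\to\infty$, the second asset loses on every date of some spell. The estimated worst-case CVaR is then $3x_1/4+x_2$, whose minimizer has regret $1/4$. Corollary 1, with $l=2$, gives regret $O(N^{-1/6})$ without using the change points.

**Discrete distributions.** On a finite sample space, the method recovers the individual regimes at the optimal rate. The result includes the grouped sampling model of Rabani, Schulman and Swamy (2014), for a fixed number of components with shares bounded below.

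**Corollary 2** *Let $|\mathcal Y|=n\ge3$, $l\ge2$, $L\ge2l-1$, $0<w<1/l$ and $0<\delta<1/4$. At failure probability $\delta$, the minimax error for estimating the set $\{P_i\}$ in $\ell_1$ Hausdorff distance has the order (1) with $\tau=1$.*

**Proof.** Make the initial reductions in the proof of Theorem 1. Apply Proposition 1 to $U=\{-1,1\}^{\mathcal Y}$ with $d=C(n+\log(eT))$, and apply Proposition 2 to $\phi=(u_1,\dots,u_l)$. For each fitted point $\widehat\theta$, choose a distribution $\widehat P$ minimizing $\max_{u\in U}|\widehat Pu-\langle\gamma(u),\widehat\theta\rangle|$. If $e$ is the left side of (5), then for every $i$,

$$\|\widehat P-P_i\|_1\le2\big(e+\sqrt l\,|\widehat\theta-P_i\phi|\big).$$

This proves the upper bound. Conversely, in the market (11) with $\beta=0$, an estimate with Hausdorff error $\varepsilon$ yields a portfolio with regret at most $2\varepsilon$. Theorem 2, with $k=\lfloor(n-1)/2\rfloor$, proves the lower bound. □

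## 4 Conclusions and Future Directions

For bounded losses and the regime model of Definition 1 with $w<1/l$, the scenarios needed for worst-case CVaR can be learned from one unsegmented series exactly when the minimum spell length is at least $2l-1$. Above that threshold, (1) is the minimax regret up to constants.

Several questions remain. The estimator searches nets of size exponential in $n$, and we do not know whether a polynomial-time method attains the same rate. We have not optimized the dependence on $l$, $w$ or $\delta$. The minimum spell length must be known, and its use in Lemma 2 excludes the very short spells of ordinary Markov switching. Adaptation to unknown $l$ and $L$, unbounded returns, and serial dependence within regimes also require further work.
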